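# Pathwise formulas beyond the score: a threshold at dimension two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The divergence-kernel formula writes the score $\nabla\log h_T$ of an SDE as the conditional mean of a quantity that reads the coefficients only along the sample path. We ask whether $\log h_T$, or its higher derivatives, have such a formula. On the $M$-dimensional torus with multiplicative noise, we prove that $\nabla^j\log h_T$ has one with finite variance if and only if $j=1$ or $M\le2$. The entropy and the Fisher information have one if and only if $M\le2$. For $M\ge3$ we also show that: (1) the least bias achievable with variance $V$ is $\exp(-(\log V)^{M/(2M-2)+o(1)})$; (2) with additive noise, every exact formula has infinite moments of all orders $p>1$ for a generic drift; (3) the obstruction for $j\ne1$ persists in $\mathbb R^M$.

**MSC.** Primary 60H07, 60J60, 65C30; secondary 65C05.

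**Keywords.** Score function, unbiased estimation, entropy, Fisher information, range of Brownian motion.

## 1. Introduction

### 1.1. Main results

Let $h_T$ be the density of $x_T$, where
$$dx_t=F(x_t)\,dt+\sigma(x_t)\,dB_t,\qquad x_0=0,\tag{1}$$
and $\sigma$ is scalar. Ni [18] found a covector process $\nu$ such that $\nabla\log h_T(x_T)=\mathbb E[\nu_T\mid x_T]$. This process never looks at $F$ or $\sigma$ away from the path. We determine whether the formula can be integrated into one for $\log h_T$, or differentiated into one for the Hessian and beyond.

Write $\theta=(F,\sigma)$, and let $U$ be a uniform random variable independent of the path $x$.

**Definition.** A Borel function $\Psi(\theta,x,U)$ is *pathwise* if $\Psi(\theta,x,U)=\Psi(\theta',x,U)$ whenever $\theta=\theta'$ on some neighbourhood of the range of $x$.

Thus $\Psi$ may use the whole path, every derivative of the coefficients along it, extra randomness, and unlimited computation.

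We work on $\mathbb T=(\mathbb R/2\pi\mathbb Z)^M$ and fix $T>0$. The *targets* are the fields $\nabla^j\log h_T$ with $j\ge0$, the entropy $-\mathbb E\log h_T(x_T)$, and the Fisher information $\mathbb E|\nabla\log h_T(x_T)|^2$. For the last two we set $j=0$ and $j=2$, respectively. Fix any $K\ge2$ and any integer $k\ge2(j+M)+3$, and let
$$\Theta=\{\theta\in C^\infty:\ \|\theta\|_{C^k}\le K,\ \sigma\ge1/K\}.$$

**Theorem 1** (dimension threshold). *Let $1<p<\infty$. There is a pathwise $\Psi$ with*
$$\nabla^j\log h_T(x_T)=\mathbb E_\theta[\Psi\mid x_T]\ \text{ for all }\theta\in\Theta,\qquad \sup_{\theta\in\Theta}\mathbb E_\theta|\Psi|^p<\infty,\tag{2}$$
*if and only if $j=1$ or $M\le2$. The entropy, and likewise the Fisher information, equals $\mathbb E_\theta\Psi$ on $\Theta$ for a pathwise $\Psi$ with the same moment bound if and only if $M\le2$.*

The *bias* of $\Psi$ is $\mathbb E\,\big|\mathbb E[\Psi\mid x_T]-\nabla^j\log h_T(x_T)\big|$ for a field target, and the absolute error of $\mathbb E\Psi$ for a scalar target. Let $b_p(V)$ be the infimum of the worst bias over $\Theta$, among all pathwise $\Psi$ with $\sup_\Theta\mathbb E|\Psi|^p\le V^p$.

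**Theorem 2** (size of the obstruction). *Let $M\ge3$, and take any target other than the score.*

*(a) For $1<p<\infty$ and all large $V$,*
$$\log\frac1{b_p(V)}\asymp(\log V)^{\frac M{2M-2}}\log\log V .$$

*(b) Let $\sigma\equiv1$. There is an integrable pathwise $\Psi$ with zero bias for all $(F,1)\in\Theta$. However, if a pathwise $\Psi$ is integrable and has zero bias on an open set of drifts $O\subset C^\infty$, then for all $F\in O$ outside a meagre set, $\mathbb E_F|\Psi|^p=\infty$ for every $p>1$.*

The threshold has a simple explanation. The product $h_T\nabla\log h_T=\nabla h_T$ is an entire function of the drift, whereas for the other targets the Taylor series in the drift has a finite radius. Its $n$-th term couples values of the drift at $n$ scattered points. For $M\ge2$ a tour through these points has length of order $n^{1-1/M}$, and a path makes that tour with probability about $\exp(-cn^{2-2/M})$. A control variate can pay this price only when it is at most exponential in $n$.

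We also prove the following.

- Lemma 5 gives a pathwise formula for the reciprocal of the transition density under multiplicative noise, with moment bounds of all orders. It is the building block of our construction.
- Corollary 12 shows that, for $M\ge3$, Monte-Carlo averages of pathwise functionals approach the entropy more slowly than any power of the sample size.
- Theorem 13 proves non-existence in $\mathbb R^M$, the state space of [18].

### 1.2. Literature review

Pathwise formulas for first derivatives go back to Bismut [4] and Elworthy and Li [8]. Recent formulas for the score include the divergence-kernel formula [18], the Malliavin formula of [17], and the ratio estimator of [22]; see [16] for a survey. Ni [19] treats the parameter derivative of $\log h_T$ as well. In all these cases, $h_T$ times the target is linear in the density.

Higher logarithmic derivatives are usually expressed by conditional cumulants, as in Malliavin and Stroock [14]. In machine learning they are obtained by regressions whose targets contain the lower-order scores [15]. Both approaches multiply conditional expectations together. To our knowledge, it has not been asked whether a single conditional expectation could suffice.

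For independent samples, Halmos [9] characterized the functionals that have unbiased estimators as polynomials of bounded degree. Hence the entropy has none [20], and its least bias is governed by polynomial approximation [10, 23]. Our use of high-order differences comes from this tradition. The degree argument itself does not apply here, because one path reveals infinitely many exact values of the coefficients. Indeed, its conclusion is false for $M\le2$, and by Theorem 2(b) it is false in every dimension if only integrability is required.

With an unlimited supply of independent samples, smooth functions of a mean can be estimated without bias by sampling a Taylor series [5, 6]. We borrow this idea, and the new issue is to extract the samples from one path of fixed duration. Weights related to reciprocal densities occur in the simulation of diffusion bridges [7, 21]. Ours come from the degree formula and satisfy the short-time bounds that we need. The two geometric ingredients are classical: the length of a travelling-salesman tour [2], and exponential bounds on the Brownian range [3].

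### 1.3. Structure of paper

Section 2 fixes notation and records the analytic dependence of the targets on the coefficients. Section 3 constructs formulas, passing from one time step to many steps and then to a Taylor series. Section 4 bounds the Taylor coefficients from above and below and proves the main theorems. Section 5 uses an explicit example to treat $\mathbb R^M$.

## 2. Notations and assumptions

Densities, integrals and convolutions on $\mathbb T$ use the Haar probability measure. Paths are lifted to $\mathbb R^M$ when convenient. We write $[\nabla F]_{ab}=\partial_bF^a$ and $\mathcal L=\frac12\sigma^2\Delta+F\cdot\nabla$, and $\|\Psi\|_p$ is the $L^p$ norm under the law in use. Constants may depend on $M,T,j,k,K$. Put
$$r=j+M+1,\qquad \bar M=\max(M,2),\qquad \kappa=2-2/\bar M .$$

Stochastic integrals and linear SDEs driven by the path are defined as limits of their dyadic Euler sums. These limits exist almost surely. Any limit, integral or series is set to zero where it fails to converge, so all these operations preserve the pathwise property.

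Let $\mathbb P^0$ be the law of (1) with $F=0$ and the same $\sigma$. The Girsanov density $Z=d\mathbb P_\theta/d\mathbb P^0$ is pathwise. Its positive and negative moments are bounded uniformly on $\Theta$.

For a field target, define
$$R(\theta)=h_T\nabla^j\log h_T,\qquad A(\theta)=h_T\,\mathbb E_\theta[\Psi\mid x_T=\cdot\,],$$
and let $\|\cdot\|$ be the norm of $L^1(\mathbb T)$. For a scalar target, $R(\theta)$ is its value, $A(\theta)=\mathbb E_\theta\Psi$, and $\|\cdot\|$ is the modulus. In both cases the bias is $\|A-R\|$, and $\|A\|\le\|\Psi\|_1$.

We use the polarization inequality: the norm of a symmetric $n$-linear map is at most $e^n$ times the norm of its restriction to the diagonal.

**Lemma 3** (analytic dependence). *There are $\delta,C>0$ with the following property. If $\theta_*$ is real, $\|\theta_*\|_{C^r}\le2K$ and $\sigma_*\ge1/(2K)$, then $R$ extends holomorphically to the complex $C^r$-ball of radius $\delta$ about $\theta_*$, with $\|R\|_\infty\le C$. Consequently,*
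$$\frac1{n!}\big\|D^nR(\theta_*)[\zeta_1,\dots,\zeta_n]\big\|_\infty\le C(e/\delta)^n\prod_i\|\zeta_i\|_{C^r}.\tag{3}$$

*Proof.* On a small ball, $\operatorname{Re}\sigma^2\ge c>0$. There $\mathcal L$ and its transpose $\mathcal L'$ are given by sectorial forms on $H^1$ that are holomorphic in $\theta$. Their semigroups on $L^2$ are therefore holomorphic in $\theta$ [12, Chapters VII and IX]. By parabolic energy estimates, $e^{T\mathcal L/2}$ and $e^{T\mathcal L'/2}$ are uniformly bounded from $L^2$ to $H^{r-1}\subset C^j$. Hence they are also holomorphic as maps between these spaces.

Now $h_{T/2}\in L^2$ represents the functional $\phi\mapsto e^{T\mathcal L/2}\phi(0)$, and $h_T=e^{T\mathcal L'/2}h_{T/2}$. So $h_T\in C^j$ is bounded and holomorphic in $\theta$. Aronson's Gaussian lower bound [1] gives $h_T\ge c$ at $\theta_*$. After shrinking $\delta$, we have $\operatorname{Re}h_T\ge c/2$ on the ball, which proves the first claim. Cauchy's estimate and polarization give (3). ∎

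## 3. Existence results

### 3.1. Divergence-kernel formula

The case $j=1$ is Ni's formula without the initial score. Its continuous-time derivation in [18] is formal, so we verify it.

**Lemma 4** (Ni's score formula). *Let $\Xi=\nabla^2\sigma\nabla\sigma+\nabla\sigma\Delta\sigma-\nabla\operatorname{div}F$, and solve*
$$d\nu=\Big((\nabla\sigma\nabla\sigma^T-\nabla F^T)\nu+\frac tT\Xi\Big)dt-\Big(\nabla\sigma\,\nu^T+\frac tT\nabla^2\sigma+\frac I{T\sigma}\Big)dB,\qquad\nu_0=0.$$
*Then $\Psi=\nu_T$ satisfies (2) with $j=1$, for every $p<\infty$.*

*Proof.* The equation is affine in $\nu$ with bounded coefficients, which gives the moments. Given a smooth vector field $v_T$, let $v$ be the smooth solution of the backward parabolic system
$$(\partial_t+\mathcal L)v=\nabla F\,v-(v\cdot\nabla\sigma)\nabla\sigma+\sigma\nabla v^T\nabla\sigma .$$
Taking the divergence gives
$$(\partial_t+\mathcal L)\operatorname{div}v=\sigma\operatorname{tr}(\nabla^2\sigma\nabla v)-v\cdot\Xi .$$
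By Itô's formula, the drift of $v_t(x_t)\cdot\nu_t$ is
$$\frac tT\big(v\cdot\Xi-\sigma\operatorname{tr}(\nabla^2\sigma\nabla v)\big)-\frac1T\operatorname{div}v .$$
Thus $v\cdot\nu+\frac tT\operatorname{div}v$ is a martingale started at zero. We get $\mathbb E[v_T\cdot\nu_T]=-\int h_T\operatorname{div}v_T=\int v_T\cdot\nabla h_T$ for every $v_T$. ∎

### 3.2. One-step formula for the reciprocal density

Consider $dx=\sigma\,dB$ in $\mathbb R^M$, started at any $x_0$, over a time $\tau\le T$. For $\xi\in\mathbb R^M$, solve the matrix equation
$$dJ^\xi=(\sigma^2I+\sigma\xi\nabla\sigma^TJ^\xi)\,dt+dB\,\nabla\sigma^TJ^\xi,\qquad J^\xi_0=0,$$
and define the pathwise weight
$$\omega=(2\pi)^{-M}\int_{\mathbb R^M}Z^\xi\det J^\xi_\tau\,d\xi,\qquad Z^\xi=\exp\Big(\xi\cdot(x_\tau-x_0)-\frac{|\xi|^2}2\int_0^\tau\sigma^2dt\Big).$$

**Lemma 5** (one-step weight). *For every bounded measurable $\phi$ with compact support, every $d>0$ and every $p<\infty$,*
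$$\mathbb E^0[\omega\,\phi(x_\tau)]=(2\pi)^{-M}\int_{\mathbb R^M}\phi,\qquad \big\|\omega\,1_{|x_\tau-x_0|\le d}\big\|_p\le C_p\,\tau^{M/2}e^{Cd^2/\tau}.$$

*Remark.* In general $\omega$ is signed. If $\sigma\equiv1$, then $J^\xi_\tau=\tau I$ and $\omega>0$.

*Proof.* Itô's formula and Gronwall's inequality give $\|J^\xi_\tau\|_q\le C_q\tau e^{C_q\tau|\xi|}$ for all $q$. By Minkowski's inequality, the norm in the statement is at most
$$C_p\tau^M\int\exp\Big((d+C_p\tau)|\xi|-\frac{\tau|\xi|^2}{2K^2}\Big)d\xi\le C_p'\,\tau^{M/2}e^{Cd^2/\tau}.$$
This justifies Fubini's theorem. It also reduces the identity to the case $\phi\in C_c^\infty$.

Let $\Phi(\xi)$ be the time-$\tau$ value of the solution of $dx=\sigma^2\xi\,dt+\sigma\,dB$ from $x_0$. It has a version that is smooth in $\xi$ [13]. Under $Z^\xi\mathbb P^0$, the process $B^\xi=B-\xi\int\sigma\,dt$ is a Brownian motion. Written in terms of $B^\xi$, the equations of $(x,J^\xi)$ are those of this solution and its $\xi$-derivative. Hence
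$$\mathbb E^0[Z^\xi\phi(x_\tau)\det J^\xi_\tau]=\mathbb E[\phi(\Phi(\xi))\det\nabla\Phi(\xi)].$$

We now use the homotopy proof of the degree formula. Put $\Phi_s=(1-s)(x_0+\tau\xi)+s\Phi$. Piola's identity gives
$$\partial_s\big[\phi(\Phi_s)\det\nabla\Phi_s\big]=\operatorname{div}_\xi\big[\phi(\Phi_s)\operatorname{adj}(\nabla\Phi_s)\,\partial_s\Phi_s\big].\tag{4}$$
The component of $\Phi_s-x_0$ along $\xi$ is at least $\tau|\xi|/K^2$, plus a martingale with quadratic variation at most $K^2\tau$. So, for fixed $\tau$ and $\phi$, we have $\mathbb P(\Phi_s\in\operatorname{supp}\phi)\le Ce^{-c|\xi|^2}$, uniformly in $s$. By Cauchy–Schwarz, both brackets in (4) have expected modulus at most $Ce^{C|\xi|-c|\xi|^2}$.

Integrate (4) over $s\in[0,1]$ and against a smooth cutoff in $\xi$, take expectations, and remove the cutoff. The right side vanishes in the limit, so
$$\int\mathbb E[\phi(\Phi)\det\nabla\Phi]\,d\xi=\int\phi(x_0+\tau\xi)\,\tau^Md\xi=\int\phi .\qquad∎$$

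### 3.3. Many-steps formula for uniform samples

Divide $[0,2\pi)^M$ into $L^M$ equal cubes, called $L$-cubes.

**Lemma 6** (tour weight). *Let $Q_1,\dots,Q_n$ be $L$-cubes, with repetitions allowed and $n\le L^{\bar M}$. There are times $t_1,\dots,t_n$ and a pathwise weight $w$ such that, for all bounded measurable $\psi$ on $\mathbb T^{n+1}$,*
$$\mathbb E^0[w\,\psi(x_{t_1},\dots,x_{t_n},x_T)]=\mathbb E\,\psi(y_1,\dots,y_n,y),\qquad\|w\|_p\le\exp(C_pL^{2\bar M-2}).$$
*Here $y_i$ is uniform on $Q_i$, $y$ is uniform on $\mathbb T$, and all are independent.*

*Proof.* Traverse all the $L$-cubes in snake order, pausing at each as many times as it occurs in the list. After padding, this gives a sequence $Q'_1,\dots,Q'_N$ with $N=2L^{\bar M}$, in which consecutive cubes are equal or adjacent. Each $Q_i$ is assigned its own position in the sequence.

Set $\tau=T/(3N)$, $s_0=0$, $s_a=T/3+a\tau$ for $1\le a\le N$, and $s_{N+1}=T$. Let $t_i$ be the time of the position assigned to $Q_i$. Let $\omega_a$ be the weight of Lemma 5 on $[s_{a-1},s_a]$. Using the lifted path, put
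$$w=\omega_{N+1}1_{[0,2\pi)^M}(x_T)\prod_{a=1}^NL^M\omega_a1_{Q'_a}(x_{s_a}).$$
The identity follows from Lemma 5 and the Markov property, integrating from the last step backward.

We bound the moments in the same order. The first and last steps each contribute at most $C_pL^M$. For every other step we may take $d=C/L$. Since $L^2\tau=TL^{2-\bar M}/6$, such a step contributes at most
$$C_p(L^2\tau)^{M/2}e^{C/(L^2\tau)}\le\exp(C_pL^{\bar M-2}).$$
There are fewer than $2L^{\bar M}$ of these steps. ∎

### 3.4. Taylor formula for the targets

**Proposition 7** (pathwise Taylor series). *For every large integer $\ell$ there are pathwise functionals $\Psi_0,\Psi_1,\dots$, with associated maps $A_n$, such that on $\Theta$*
$$\sum_nA_n=R,\qquad\|A_n\|\le C(C/\ell)^n,\qquad\|\Psi_n\|_p\le(C/\ell)^n\exp\big(C_p(n+\ell^{\bar M})^\kappa\big).\tag{5}$$
*If $\sigma\equiv1$, then also $\|\Psi_n\|_1\le C(C/\ell)^n$. The constants do not depend on $n$ or $\ell$.*

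*Proof.* Let $u=(1-\Delta)^r\theta$. It is uniformly Lipschitz, because $k\ge2r+1$. We have $\theta=\Lambda*u$, where
$$\Lambda(y)=\sum_{m\in\mathbb Z^M}(1+|m|^2)^{-r}e^{im\cdot y}.$$
The kernel $\Lambda$ is $C^r$, because $r>M$.

First suppose that independent samples are available. Take one uniform point $y'_a$ in each $\ell$-cube. Let $\bar u$ equal $u(y'_a)$ on that cube, and set
$$\bar\theta=\Lambda*\bar u,\qquad\zeta(y)=\Lambda(\cdot-y)\,(u-\bar u)(y).$$
Then $\|\zeta(y)\|_{C^r}\le C/\ell$ and $\int\zeta(y)\,dy=\theta-\bar\theta$. For large $\ell$, Lemma 3 applies at $\bar\theta$, and its ball contains $\theta$. With further independent uniform points $y_1,\dots,y_n\in\mathbb T$, define
$$\psi_n=\frac1{n!}D^nR(\bar\theta)[\zeta(y_1),\dots,\zeta(y_n)].$$
By (3), $\|\psi_n\|_\infty\le C(C/\ell)^n$. Given the $y'_a$, the mean of $\psi_n$ is the $n$-th term of the Taylor expansion of $R(\theta)$ about $\bar\theta$. Hence $\sum_n\mathbb E\psi_n=R(\theta)$. Moreover, $\psi_n$ depends on $\theta$ only through the values of $u$ at the $n+\ell^M$ sampled points.

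Now we replace the samples by points of the path. Let $L$ be the least multiple of $\ell$ with $L^{\bar M}\ge n+\ell^M$, so that $L^{\bar M}\le C(n+\ell^{\bar M})$. Use $U$ to draw, independently and uniformly, one $L$-cube inside each $\ell$-cube and $n$ more $L$-cubes from the whole torus. Let $w_n$ be the weight of Lemma 6 for this list. Set
$$\Psi_n=Z^{-1}w_n\psi_n,$$
where the samples are the corresponding points of the path, and $\Psi_n=0$ when $w_n=0$. For a field target, $\psi_n$ is evaluated at $x_T$.

This functional is pathwise. Lemma 6, applied conditionally on $U$, shows that $A_n$ equals the mean $\mathbb E\psi_n$ computed above. Cauchy–Schwarz gives
$$\|\Psi_n\|_{L^p(\mathbb P_\theta)}\le C_p\|w_n\psi_n\|_{L^{2p}(\mathbb P^0)},$$
which proves (5). If $\sigma\equiv1$, then $w_n\ge0$ and $\mathbb E^0w_n=1$, which gives the last claim. ∎

## 4. Non-existence results

In Sections 4.1–4.3 we take $\sigma\equiv1$ and $M\ge3$, and $k\ge r$ is arbitrary. We write $h^F$ for the density at time $T$ and $R(F)$ for $R(F,1)$. For a smooth real drift $F_*$, define
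$$a_n(F_*)=\sup\Big\{\frac1{n!}\big\|D^nR(F_*)[G,\dots,G]\big\|:\ G\text{ real and smooth},\ \|G\|_{C^k}\le1\Big\}.$$
We show that a good pathwise formula forces $a_n$ to be very small, and then that $a_n(0)$ is not small.

### 4.1. Estimates on the density and the range

Let $g_t$ be the heat kernel of $\frac12\Delta$.

**Lemma 8** (complex drifts). *On $\mathbb T$ or $\mathbb R^M$, the map $F\mapsto h^F\in C^0$ extends to an entire function of bounded measurable complex drifts. If $\|F\|_\infty,\|F'\|_\infty\le H$, then $|h^F|\le C_Hg_{2T}$ and*
$$|h^F-h^{F'}|\le C_H\int_0^T(T-s)^{-1/2}\,g_{2(T-s)}*\big(|F-F'|\,g_{2s}\big)\,ds.\tag{6}$$
*In particular, $\|h^F-h^{F'}\|_\infty$ tends to zero with the volume of $\{F\ne F'\}$, uniformly for fixed $H$. If $F$ is also smooth with compact support, then*
$$\|h^F\|_{C^{j+1}}\le C_H(1+\|F\|_{C^r})^{r+1}.\tag{7}$$

*Proof.* Iterate the Duhamel equation $h_t=g_t-\int_0^t\nabla g_{t-s}*(Fh_s)\,ds$. Since $|\nabla g_t|\le Ct^{-1/2}g_{2t}$, the $n$-fold iterated kernel is bounded by $(CH)^nt^{n/2-1}g_{2t}/\Gamma(n/2)$. Summing proves that the extension is entire and that $|h_t|\le C_Hg_{2t}$. Subtracting the equations for $F$ and $F'$, and iterating in the same way, gives (6).

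The convolution in (6) is at most $2H\|g_{2T}\|_\infty$. It is also at most
$$2H\|g_{2(T-s)}\|_\infty\|g_{2s}\|_\infty\operatorname{vol}\{F\ne F'\}.$$
Dominated convergence gives the claim about small volume.

For smooth $F$, $t>0$ and $q\le r$, the energy inequality is
$$\frac d{dt}\|h_t\|_{H^q}^2+\frac12\|\nabla h_t\|_{H^q}^2\le C\|F\|_{C^r}^2\|h_t\|_{H^q}^2 .$$
Multiplying by a cutoff in time gives, for fixed $T/2\le t<t'<T$,
$$\|h_T\|_{H^q}^2+\int_{t'}^T\|h_s\|_{H^{q+1}}^2ds\le C(1+\|F\|_{C^r})^2\int_t^T\|h_s\|_{H^q}^2ds.$$
Start from $\|h_s\|_{L^2}\le C_H$, iterate for $q=0,\dots,r$, and use $H^r\subset C^{j+1}$. ∎

By (7) and interpolation, $z\mapsto h^{F+zG}$ is entire with values in $C^j$ when $F$ and $G$ are smooth with compact support.

Next, cover $\mathbb T$ by the $m=L^M$ closed cubes $Q_a$ of side $4\pi/L$ centred at the points of the grid $(2\pi/L)\mathbb Z^M$.

**Lemma 9** (range of the path). *Fix $\varepsilon,H>0$, and let $\mathcal E$ be the event that the path meets more than $\varepsilon m$ of these cubes. For large $L$ and real $F$ with $\|F\|_\infty\le H$, we have $\mathbb P_F(\mathcal E)\le\exp(-c_\varepsilon L^{2M-2})$.*

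*Proof.* Let $T_0=0$, and let $T_{i+1}$ be the first time after $T_i$ at which $|x_t-x_{T_i}|_\infty=1/L$. Between two such times the path meets at most $3^M$ cubes. So $\mathcal E$ implies $T_N\le T$, where $N=\lfloor3^{-M}\varepsilon m\rfloor$.

Under $\mathbb P^0$ the increments of the $T_i$ are i.i.d., and $\mathbb E^0e^{-\lambda^2L^2T_1/2}\le M/\cosh\lambda\le2Me^{-\lambda}$. Chernoff's bound with $\lambda=N/(L^2T)$ gives
$$\mathbb P^0(\mathcal E)\le(2M)^N\exp\Big(-\frac{N^2}{2L^2T}\Big).$$
Since $M\ge3$, we have $N/L^2\to\infty$, so the first factor is negligible. Finally, $\mathbb P_F(\mathcal E)^2\le e^{H^2T}\mathbb P^0(\mathcal E)$. ∎

### 4.2. Upper bound on Taylor coefficients

**Proposition 10** (pathwise means are nearly entire). *Fix $p>1$, $\eta>0$ and a ball $O=\{F\in C^\infty:\|F-F_*\|_{C^k}<\delta_0\}$. There are $c,C,n_0>0$ such that the following holds. If a pathwise $\Psi$ has bias at most $b$ and $\|\Psi\|_p\le V$ on a comeagre subset of $O$, in the $C^\infty$ topology, then*
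$$a_n(F_*)\le\eta^n+n^{Cn}\big(b+Ve^{-cn^\kappa}\big)^{1/3}\qquad\text{for all }n\ge n_0.$$

*Remark.* The proof also covers functionals that read the drift along a fixed number of extra independent paths. One multiplies their Girsanov densities and applies Lemma 9 to each path with a smaller $\varepsilon$. So such paths do not remove the obstruction.

*Proof.* Let $L=\lfloor n^{1/M}\rfloor$, so that $m=L^M\le n$. Choose a smooth partition of unity $\chi_a\ge0$ with $\operatorname{supp}\chi_a\subset Q_a$ and $\|\chi_a\|_{C^k}\le CL^k$. Fix a smooth real $G$ with $\|G\|_{C^k}\le1$. For a set $S$ of indices, put $G_S=G\sum_{a\in S}\chi_a$. Then $\|G_S\|_\infty\le1$ and $\|G_S\|_{C^k}\le CL^k$. Define
$$\Delta_S(z)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}R(F_*+zG_{S'}).$$

Let $\rho=c_1L^{-k}$ with $c_1$ small. For $|z|\le\rho$ we have $\|zG_{S'}\|_{C^k}\le\delta_0/2$. By Lemma 3, each $\Delta_S$ is holomorphic on this disc and bounded by $2^mC$. Möbius inversion gives
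$$R(F_*+zG)=\sum_S\Delta_S(z).$$
We estimate the coefficient of $z^n$ separately for small and large $S$.

*Small sets.* If $|S|\le\varepsilon m$, then every $G_{S'}$ with $S'\subset S$ is supported on a set of volume at most $2^M\varepsilon$. By Lemma 8, we can fix $\varepsilon$, independently of $n$ and $G$, so that
$$\|h^{F_*+zG_{S'}}-h^{F_*}\|_\infty\le\tfrac12\min h^{F_*}\qquad\text{for }|z|\le4/\eta .$$
On this larger disc, $R(F_*+zG_{S'})$ is therefore holomorphic. By (7) it is bounded by $n^C$. Since $\sum_S2^{|S|}=3^m$, Cauchy's estimate bounds the total contribution of the small sets by $3^nn^C(\eta/4)^n$. This is at most $\eta^n$ for large $n$.

*Large sets.* Let $|S|>\varepsilon m$, and let $z\in[-\rho,\rho]$ be real. A finite intersection of comeagre sets is dense. So there are arbitrarily small smooth $f$ such that the hypotheses on $\Psi$ hold at all the drifts $F_{S'}=F_*+f+zG_{S'}$, $S'\subset S$. On the common space $\mathbb P^0$, consider
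$$Y=\sum_{S'\subset S}(-1)^{|S\setminus S'|}(Z\Psi)(F_{S'},x,U).$$

Outside $\mathcal E$, the path misses some $Q_a$ with $a\in S$. Adding $a$ to $S'$, or removing it, then leaves the drift unchanged near the path. Since $Z\Psi$ is pathwise, the terms cancel in pairs, and $Y=0$. Hölder's inequality and Lemma 9 give
$$\Big\|\sum_{S'\subset S}(-1)^{|S\setminus S'|}A(F_{S'})\Big\|\le\mathbb E^0|Y|\le\sum_{S'\subset S}\mathbb E_{F_{S'}}\big[|\Psi|1_{\mathcal E}\big]\le2^mVe^{-cn^\kappa}.$$
Replace $A$ by $R$ and let $f\to0$. With $\beta=b+Ve^{-cn^\kappa}$, we obtain $\|\Delta_S\|\le2^m\beta$ on $[-\rho,\rho]$.

The function $\log\|\Delta_S\|$ is subharmonic. In either half of the disc $|z|\le\rho$, the harmonic measure of the diameter, seen from $|z|\le\rho/2$, is at least $1-\frac4\pi\arctan\frac12>\frac13$. Hence $\|\Delta_S\|\le2^mC\beta^{1/3}$ for $|z|\le\rho/2$. By Cauchy's estimate, the large sets contribute at most
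$$4^mC(2/\rho)^n\beta^{1/3}\le n^{Cn}\beta^{1/3}.\qquad∎$$

### 4.3. Lower bound on Taylor coefficients

**Proposition 11** (the targets are not entire). *For every target other than the score, there are $c_0,C_0>0$ such that, for all large $N$, some $n\in[N,C_0N]$ satisfies $a_n(0)\ge c_0^n$.*

*Proof.* Let $\vartheta(y)=\sum_{l\in\mathbb Z}e^{-l^2T/2}e^{ily}$. For the constant drift $ze_1$,
$$h^{ze_1}(y)=\vartheta(y^1-zT)\,\vartheta(y^2)\cdots\vartheta(y^M).$$
By Jacobi's triple product, the zeros of $\vartheta$ are simple and lie at $\pi+iT(\mathbb Z+\frac12)$ modulo $2\pi$.

Suppose that $\varphi$ is periodic and meromorphic, that its poles lie among these zeros, and that $\pi-iT/2$ is a pole. Moving the contour to $\operatorname{Im}y=-T$ shows that its Fourier coefficients satisfy
$$\hat\varphi(a)=(-1)^aq(a)e^{-aT/2}+O(e^{-aT})\qquad\text{for all }a\in\mathbb Z,\tag{8}$$
where $q$ is a nonzero polynomial.

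*Fields with $j\ge2$.* The function $\varphi=\vartheta\,(\log\vartheta)^{(j)}$ has poles of order $j-1$, so (8) applies. Integrating the $(1,\dots,1)$ component of $R(ze_1)$ against $e^{-iny^1}$ gives $e^{-inzT}\hat\varphi(n)$. Thus, for all large $n$,
$$a_n(0)\ge\frac{(nT)^n}{n!}|\hat\varphi(n)|\ge T^n|\hat\varphi(n)|\ge c_0^n .$$

*Entropy and Fisher information.* These are constant along $ze_1$, so we use one more direction. Put
$$W_n(z)=DR(ze_1)[e^{iny^1}e_1].$$
Only the first coordinate is affected. Up to a constant, the first variation of the one-dimensional target at the density $\vartheta$ is, respectively,
$$E=-\log\vartheta\qquad\text{or}\qquad E=(\vartheta'/\vartheta)^2-2\vartheta''/\vartheta .$$
In both cases $E$ is even, and (8) applies to $\varphi=E'$.

The variation $v$ of the one-dimensional density solves $\partial_tv=\frac12v''-zv'-(e^{iny}h_t)'$ with $v_0=0$, where $h_t=\sum_le^{-l^2t/2+il(y-zt)}$. Solving each Fourier mode and pairing with $E(y-zT)$ gives
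$$W_n(z)=-\sum_l\hat\varphi(n+l)\int_0^Te^{inzt}\,e^{-l^2t/2-(n+l)^2(T-t)/2}\,dt.\tag{9}$$
So $W_n$ extends to an entire function $\sum_m\alpha_mz^m$, with
$$|\alpha_m|\le C(nT)^m/m!.\tag{10}$$

Take $z=-i\gamma$ with $\gamma\in\{3/4,5/4\}$, so that $|n/2+l+\gamma|\ge1/4$ for all $l$. Evaluating the integral in (9) and using (8), we get
$$-nW_n(-i\gamma)=(-1)^ne^{n(\gamma-1/2)T}\big(S_n+O(e^{-nT/2})\big)+O(1),$$
where
$$S_n=\sum_l\mu_l\,f_n(l+\tfrac12),\qquad\mu_l=(-1)^le^{-l(l+1)T/2},\qquad f_n(u)=\frac{q(n-\frac12+u)}{\frac{n-1}2+\gamma+u}.$$

Let $d=\deg q$. On $|u|\le n/4$ we have $f_n'''=O(n^{d-4})$, and the other values of $l$ contribute $O(e^{-cn^2})$. Since $\mu_{-1-l}=-\mu_l$, the even terms in Taylor's formula cancel. Therefore
$$S_n=f_n'(0)\sum_ll\mu_l+O(n^{d-4}),\qquad\sum_ll\mu_l=-i\vartheta'(\pi+iT/2)\ne0 .$$

The denominator of $f_n'(0)$ is $(\frac{n-1}2+\gamma)^2$, and its numerator is the polynomial
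$$q'(n-\tfrac12)\big(\tfrac{n-1}2+\gamma\big)-q(n-\tfrac12).$$
If $d=0$, this is a nonzero constant. If $d\ge1$, the numerators for the two values of $\gamma$ differ by $\frac12q'(n-\frac12)$, so one of them is a nonzero polynomial of degree at least $d-1$. Fix such a $\gamma$. For large $n$ we then have $|S_n|\ge cn^{d-3}$, and hence
$$|W_n(-i\gamma)|\ge e^{nT/5}.$$

By (10), the terms of $\sum|\alpha_m|\gamma^m$ with $m\le\varepsilon n$ total at most $C\varepsilon^{-\varepsilon n}e^{\varepsilon n\gamma T}$. This is at most $Ce^{nT/10}$ for a small fixed $\varepsilon$. The terms with $m\ge2e\gamma Tn$ total $O(1)$. So some $m$ between these limits has $|\alpha_m|\ge\gamma^{-m}$. On the other hand, polarization gives
$$|\alpha_m|=\frac1{m!}\big|D^{m+1}R(0)[e_1,\dots,e_1,e^{iny^1}e_1]\big|\le Cn^k(m+1)e^{m+1}a_{m+1}(0).$$
Since $m\asymp n$, this proves the claim.

*The field with $j=0$.* The integral of $R$ is minus the entropy, so this case follows from the previous one. ∎

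### 4.4. Proofs of the main theorems

*Proof of Theorem 2(a).* For the upper bound on the bias, take $\Psi=\sum_{n\le\ell^M}\Psi_n$ from Proposition 7. For large $\ell$, its bias is at most $\ell^{-\ell^M/2}$, and $\|\Psi\|_p\le\exp(C\ell^{2M-2})$. Choose the largest $\ell$ for which the last bound is at most $V$. Then $\ell^M\log\ell\asymp(\log V)^{M/(2M-2)}\log\log V$.

For the lower bound, restrict an admissible $\Psi$ with bias $b$ to $\sigma\equiv1$ and $\|F\|_{C^k}<1$. Apply Proposition 10 with $F_*=0$ and $\eta=c_0/2$. By Proposition 11, there is $n\asymp(\log V)^{1/\kappa}$ with $cn^\kappa\ge2\log V$ and $a_n(0)\ge c_0^n$. For this $n$,
$$b+e^{-cn^\kappa/2}\ge n^{-C'n}.$$
Since $\kappa>1$, the second term on the left is negligible, and $b\ge\frac12n^{-C'n}$. It remains to note that $1/\kappa=M/(2M-2)$. ∎

*Proof of Theorem 2(b).* For $\sigma\equiv1$ and large $\ell$, the series $\sum_n\Psi_n$ converges absolutely in $L^1$ and has zero bias.

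For the second claim, consider the Borel sets $O_i=\{F\in O:\|\Psi\|_{1+1/i}\le i\}$. Their union contains every drift at which some moment of order $p>1$ is finite. Suppose that one of them is not meagre. By the Baire property, it is comeagre in a $C^k$-ball of smooth drifts about some $F_*$, after increasing $k$ if necessary. Proposition 10, with $b=0$ and arbitrary $\eta$, gives $a_n(F_*)^{1/n}\to0$.

By polarization, the Taylor series of $R$ about $F_*$, evaluated at $zG$, is then entire in $z$. It is bounded on each disc, uniformly over $\|G\|_{C^k}\le1$. For real $z$ it equals $R(zG)$, because $R$ is real analytic along the segment from $F_*$ to $zG$. Cauchy's estimate now gives $a_n(0)^{1/n}\to0$, contradicting Proposition 11. ∎

*Proof of Theorem 1.* Lemma 4 covers the score. If $M\le2$, then $\kappa=1$, and (5) becomes
$$\|\Psi_n\|_p\le e^{C_p\ell^2}\big(Ce^{C_p}/\ell\big)^n.$$
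Fix $\ell$ large enough that the ratio is below $1/2$. Then $\sum_n\Psi_n$ converges absolutely in $L^p$, uniformly on $\Theta$, and has zero bias. If $M\ge3$ and the target is not the score, Theorem 2(a) gives $b_p(V)>0$ for all large $V$, so no such formula exists. ∎

### 4.5. Consequence for Monte-Carlo, and shortcomings

For a scalar target, average a pathwise $\Psi$ over $N$ independent paths and take the worst root-mean-square error over $\Theta$. Let $e_N$ be the infimum of this error over $\Psi$, which may depend on $N$.

**Corollary 12** (Monte-Carlo rate). *For the entropy and the Fisher information, $e_N=O(N^{-1/2})$ if $M\le2$. If $M\ge3$, then*
$$\log(1/e_N)\asymp(\log N)^{\frac M{2M-2}}\log\log N .$$

*Proof.* The first claim follows from Theorem 1. Let $M\ge3$. An error of at most $1$ forces $\operatorname{Var}\Psi\le N$ and $|\mathbb E\Psi|\le C$, so $\|\Psi\|_2\le N$ for large $N$. Therefore
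$$b_2(N)\le e_N\le b_2(N^{1/4})+N^{-1/4},$$
and Theorem 2(a) applies. ∎

The lower bounds concern formulas that are valid on an open set of smooth drifts, as the divergence-kernel formula is. They do not restrict formulas for special families, such as linear drifts. Nor do they restrict methods that combine a growing number of paths nonlinearly, such as regression on $\nu_T$.

The construction for $M\le2$ is an existence result, and we do not propose it as an algorithm. It evaluates derivatives of $R$ at a reconstructed coefficient, and its constants are large. It also uses the compactness of the torus and the time-independence of the coefficients. We have not proved an analogue of it in $\mathbb R^2$.

## 5. Example: dry friction in $\mathbb R^M$

In $\mathbb R^M$, constant drifts give Gaussian densities, which have no complex zeros. We use a drift with two values instead.

**Theorem 13** (non-existence in the whole space). *Let $M\ge3$, $j\ne1$ and $p>1$, and consider (1) in $\mathbb R^M$ with $\sigma\equiv1$. For any $k$, no pathwise $\Psi$ satisfies (2) on the class $\{F\in C_c^\infty:\|F\|_{C^k}\le1\}$.*

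*Proof.* We first find a real $G\in C_c^\infty$ and a closed ball $\mathcal Y$ such that
$$\text{for each }y\in\mathcal Y\text{ there is }z\in\mathbb C\text{ with }h^{zG}(y)=0\text{ and }\partial_1h^{zG}(y)\ne0.\tag{11}$$

Let $G_0=-\operatorname{sign}(x^1)e_1$, and let $g$ be the $N(0,T)$ density. Under the drift $zG_0$, the first coordinate has, at $y>0$, the density [11, Section 6.5]
$$e^{-2zy}f(z,y),\qquad f(z,y)=g(y-zT)+z\int_{y-zT}^\infty g .$$
By Lemma 8, this formula extends to complex $z$. The entire function $f(\cdot,1)$ has order at most two and is asymptotic to $z$ as $z\to+\infty$. So it is not the exponential of a polynomial, and Hadamard's theorem gives it a zero $z_0$. Also, $\partial_yf=-(y/T)\,g(y-zT)$ never vanishes for $y>0$.

Choose $G_i\in C_c^\infty$ with $|G_i|\le1$, converging almost everywhere to $G_0$ and equal to $G_0$ on a fixed neighbourhood of the point $e_1$. By (6), the densities converge pointwise and locally boundedly for positive times. Near $e_1$ they solve the same parabolic equation with constant coefficients. By interior regularity and Vitali's theorem, they converge there together with their gradients, locally uniformly in $z$. Rouché's theorem near $z_0$ now gives (11), with $G=G_i$ for a large $i$ and $\mathcal Y$ a small ball about $e_1$.

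Suppose that $\Psi$ exists. We may assume $k\ge r$, and rescale $G$ so that $\|G\|_{C^k}\le1$. Repeat the proof of Proposition 10 for this $G$, with $F_*=0$, $b=0$ and $f=0$. Place the grid on a cube containing $\operatorname{supp}G$, use the norm of $L^1(\mathcal Y)$, and take the minimum of $h^0$ over $\mathcal Y$. Lemma 8 supplies the holomorphy and the bounds, and Lemma 9 holds with different constants.

We conclude that the Taylor series of $z\mapsto R(zG)$ has infinite radius in $L^1(\mathcal Y)$. By Tonelli's theorem, $z\mapsto R(zG)(y)$ extends to an entire function for almost every $y\in\mathcal Y$. Fix such a $y$, and write $h=h^{zG}(y)$.

If $j\ge2$, the $(1,\dots,1)$ component satisfies the identity of entire functions
$$h^{j-1}R=(-1)^{j-1}(j-1)!\,(\partial_1h)^j+h\cdot(\text{a polynomial in }h\text{ and its derivatives}).$$
This fails at the point given by (11). If $j=0$, then $R/h$ is meromorphic in $z$ with derivative $\partial_zh/h$. This is also impossible, since $\partial_zh/h$ has a nonzero residue at a zero of $h$. ∎

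## Data availability statement

No data or code were used in this work.
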